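# Which Taxes Never Encourage Speculation? The Limits of Transaction Cost Policy under Prospect Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tse and Zheng showed that an entry fee can induce a Prospect Theory agent to buy an indivisible asset, while a proportional cost on sale cannot. We determine how far their positive result extends. As in their model, an agent with piecewise power utility makes one round trip in a geometric Brownian motion with non-negative drift. A tax is *safe* if it never enlarges the purchase region, whatever the loss aversion, aspiration level, admissible drift and existing costs. Among smooth families of taxes on the purchase and sale prices, we classify the safe ones to first order in the tax rate. For all agents with equal gain and loss exponents in $(0,1)$, the safe tax bills form an explicit cone. If the loss exponent may be the larger one, only a tax on the logarithmic return survives, and it is safe at every rate. If the exponents are unrestricted, no nonzero bill survives. For a known common exponent, a nonzero safe schedule on purchases exists exactly when that exponent is at least $1/2$.

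## 1 Introduction

A regulator who taxes speculation knows little about the speculators. A modest requirement is therefore that the tax should not persuade anyone to buy who would otherwise have stayed out. Tse and Zheng [12] showed that this requirement can fail under the preferences of Tversky and Kahneman [13]. In their model an agent chooses when to buy an indivisible asset and when to sell it. They prove that a fixed entry fee raises the highest price at which the agent buys, and observe numerically that a proportional purchase cost can reduce the lowest such price. They also prove that a proportional cost on sale always shrinks the purchase region [12, Proposition 5.1].

In this paper we ask how far that guarantee can be improved, either to other taxes or to other agents. We allow the tax to be any smooth function of the purchase price $p$ and the sale price $q$. We also allow the exponent $a$ on gains to differ from the exponent $b$ on losses, a case that [12] leaves for future work. The table lists the first-order tax bills that are compatible with the guarantee.

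| Agents covered | Bill on a round trip with $q>p$ |
|---|---|
| all $a=b$ in $(0,1)$ | $q\,\psi(\ln(q/p))$ with $0\le u\psi'(u)\le\psi(u)$ |
| all $a\le b$ in $(0,1)$ | multiples of $q\ln(q/p)$ |
| all $a,b$ in $(0,1)$ | zero |

Any other bill backfires for some agent at all small rates. Each listed bill comes from a tax that is safe at every rate.

The proportional sale tax is missing from the second row. An arbitrarily small excess of $b$ over $a$ allows it to increase the probability that a trade ever takes place. Such an asymmetry is plausible: the median estimates of Abdellaoui [1] are $a=0.89$ and $b=0.92$. The tax that survives turns a gross return $q/p>1$ into $(q/p)^{1-t}$.

The exclusions in the table use the whole range of exponents and of loss aversion. We therefore also study purchase taxes when a common exponent $\alpha$ is known. The safe schedules are then those with elasticity in $[1-\alpha,\alpha]$. The two purchase costs of [12] lie on opposite sides of this range, and a square-root tax is safe for every $\alpha\ge1/2$.

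For the negative results we reverse the usual order of solution. Given prices $p<q$, we construct agents who are just willing to buy at $p$ and plan to sell at $q$. Each of them imposes a differential inequality on the tax. For the positive results we compare the taxed agent with an untaxed one whose asset has a lower drift after the purchase.

Our paper builds on the liquidation models of Kyle et al. [9] and Henderson [7], and on the martingale method of Dayanik and Karatzas [4]. The model of [12] has since been studied through reinforcement learning by Zhao et al. [14]. That taxes can encourage risk taking goes back to Domar and Musgrave [5]. Alvarez and Koskela [2] and Schneider and Sureth [11] find paradoxical tax effects in real option models, and Hota and Sundaram [8] find them in a resource game with Prospect Theory players. These works examine particular taxes, whereas we characterize the taxes that have no such effect. The surviving tax formula is not new. On gains it is the yield-based tax of Land [10], which belongs to the literature on tax deferral (see also [3, 6]). We are not aware of an earlier characterization of it by entry incentives.

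Section 2 sets up the model and Section 3 develops the tools. Section 4 states the classification, Section 5 treats sale and purchase taxes under known exponents, and Section 6 closes the paper. The longer proofs are in the appendix.

## 2 Problem description

The price $P$ is a geometric Brownian motion with drift $\mu$ and volatility $\sigma$. The agent has utility
$$U(x)=\begin{cases}x^a,&x>0,\\-k|x|^b,&x\le0,\end{cases}\qquad a,b\in(0,1),\quad k>1,$$
and aspiration level $R>0$. Put $\beta=1-2\mu/\sigma^2$. As in [12] we assume $a\le\beta\le1$, so the problem is well posed and the drift is non-negative. Then $P^\beta$ is a martingale which tends to $0$, and we set $P_\infty=0$.

Before taxes, a purchase at $p$ costs $\lambda p+\Psi$ and a sale at $q$ yields $\gamma q$, where $\lambda\ge1\ge\gamma>0$ and $\Psi\ge0$. A *configuration* is a choice of $(a,b,k,R,\beta,\lambda,\gamma,\Psi)$. Let $\mathcal C$ be the class of all configurations, and let $\mathcal C_\le$ and $\mathcal C_=$ be the subclasses with $a\le b$ and $a=b$.

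A *tax* is a pair of non-negative Borel functions $B(p)$ and $S(p,q)$, charged on purchase and on sale, with $S(p,0)=0$. Buying at $\tau$ and selling at $\nu\ge\tau$ gives the profit
$$X=\Big[\gamma\big(P_\nu-S(P_\tau,P_\nu)\big)-\lambda P_\tau-\Psi-B(P_\tau)\Big]\mathbf 1_{\{\tau<\infty\}}.$$
With this convention, $S=tq$ is exactly a reduction of $\gamma$. The agent maximizes $\mathbb E_p[U(X-R)]-U(-R)$ over stopping times valued in $[0,\infty]$.

Let $\Gamma(p)$ be the supremum when $\tau=0$ is imposed. The *purchase region* $\mathcal P$ is the set of $p$ at which $\Gamma(p)$ equals the unrestricted supremum. We write $\Gamma_0$ and $\mathcal P_0$ when there is no tax.

**Definition 2.1.** A tax is *safe* on a class of configurations if $\mathcal P\subseteq\mathcal P_0$ for every configuration in the class.

Confiscating all sale proceeds is trivially safe, so we consider taxes that can be applied at small rates.

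**Definition 2.2.** An *instrument* is a family of taxes $(B_t,S_t)_{0<t<1}$ such that $B_t$ is $C^1$ on $(0,\infty)$, $S_t$ is $C^1$ on $\{0<p<q\}$, and
$$B_t/t\to B,\qquad S_t/t\to S\qquad(t\downarrow0)$$
on these sets, locally uniformly together with first derivatives. Its *bill* is $T(p,q)=B(p)+S(p,q)$ for $q>p$. The instrument *backfires* on a class if, for some configuration in the class, $\mathcal P_t\not\subseteq\mathcal P_0$ for all sufficiently small $t$.

## 3 The solution methods

Throughout, a dot denotes $p\,d/dp$, and
$$H=\lambda p+\Psi+R,\qquad z=\frac{\lambda p}{H},\qquad w=\frac1z-1,\qquad \xi=\frac\lambda\gamma .$$

### 3.1 Martingale bounds

For $p,q>0$ define
$$J(p,q)=kR^b+\big(1-(p/q)^\beta\big)U\big(-H-B(p)\big)+(p/q)^\beta\,U\big(\gamma(q-S(p,q))-H-B(p)\big).$$

**Lemma 3.1.** For any tax the following hold.

1. If $p\in\mathcal P$, then $\Gamma(p)\ge0$ and $\Gamma(p')\le\Gamma(p)\max\{1,(p'/p)^\beta\}$ for all $p'$. Hence any differentiable $\phi$ that touches $\Gamma$ from below at $p$ satisfies $0\le\dot\phi(p)\le\beta\phi(p)$.
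2. If $\Gamma(p')\le c_0+c_1p'^\beta$ for all $p'$, with $c_0,c_1\ge0$ and equality at $p$, then $p\in\mathcal P$.
3. If $S(p,q)\le q$ for some $q>0$, then $\sup_{q\ge p}J(p,q)\le\Gamma(p)\le\sup_{q>0}J(p,q)$.

*Proof.* From $p$ the price reaches $p'$ with probability $\min\{1,(p/p')^\beta\}$. Comparing an immediate purchase with never buying, and with buying at $p'$, gives part 1. Part 2 follows from the strong Markov property and $\mathbb E_p[P_\tau^\beta]\le p^\beta$.

Selling at the first visit to $q\ge p$ earns $J(p,q)$. For the upper bound, let $f(q)$ be the utility of closing at $q$. Then $f(q)\le f(0)+Cq^\beta$ with $C=\sup_{q>0}(f(q)-f(0))/q^\beta\ge0$, and we take expectations. ∎

### 3.2 Exit problem

Let $\Delta(s,H)=U(s-H)+kH^b$ be the utility gained by receiving $s$ rather than nothing. We need to maximize $\Delta/s^n$ for a variable exponent $n\ge a$. The case $n=\beta$ is the liquidation problem of [7, 12]. For $s>H$ put
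$$\eta=\frac sH-1,\qquad \zeta=1-\frac Hs,\qquad m=\frac{kH^b}{\Delta},\qquad \rho=a+(b-a)m .$$

**Lemma 3.2.** On $(0,H)$ the elasticity $s\Delta_s/\Delta$ exceeds $1$ and is strictly increasing. On $(H,\infty)$ the function $\Delta/s^n$ has exactly one critical point $s_n$. It is a nondegenerate maximum, determined by
$$a\eta^{a-1}-(n-a)\eta^a=nkH^{b-a}.\tag{3.1}$$
Let $M_n(H)$ be the maximal value. At $s_n$,
$$n\zeta=a(1-m),\qquad m\le1-\zeta,\qquad \frac{HM_n'}{M_n}=\rho-n,\tag{3.2}$$
$$d\ln\eta=-\kappa\,d\ln H-\frac{d\ln n}{1-\zeta-am},\qquad\text{where }\kappa=\frac{(b-a)m}{1-\zeta-am}.\tag{3.3}$$
If $a\le b$, then $0\le\kappa<1$.

*Proof.* On $(0,H)$, $\Delta$ is a power series in $s$ with positive coefficients and no constant term. This gives the first claim. On $(H,\infty)$,
$$s\Delta_s-n\Delta=H^a\big[a\eta^{a-1}-(n-a)\eta^a-nkH^{b-a}\big].$$
The bracket starts at $+\infty$, has negative derivative in $\eta$, and is eventually negative.

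Since $s\Delta_s/\Delta=a(1-m)/\zeta$ and $n\ge a$, we obtain the first two parts of (3.2). The third follows from $s\Delta_s+H\Delta_H=\rho\Delta$ and the envelope theorem. For (3.3), differentiate $n\zeta=a(1-m)$ using
$$d\ln\zeta=(1-\zeta)\,d\ln\eta,\qquad d\ln(1-m)=m\big(a\,d\ln\eta+(a-b)\,d\ln H\big).$$
Finally, $\kappa<1$ because $bm<1-\zeta$. ∎

### 3.3 Entry problem

A subscript $n$ means evaluation at $s_n$. Define
$$r_n=\frac{s_n}{\gamma p}>1,\qquad y_n=\frac{r_n^{-n}}{m_n}=\frac{(\gamma p)^nM_n(H)}{kH^b},$$
$$G_n=y_n(nw+\rho_n)-b,\qquad F_n=y_n\big((n-\beta)w+\rho_n-\beta\big),$$
$$L=b-\beta(1+w)\big(1-(R/H)^b\big).$$
An omitted subscript means $n=\beta$. Lemmas 3.1 and 3.2 give $\Gamma_0=kR^b+kH^b(y-1)$. By (3.2) and (3.3),
$$\dot\Gamma_0=kH^bz\,G,\qquad \dot\Gamma_0-\beta\Gamma_0=kH^bz\,(F-L),\qquad \dot r/r=z(1-\zeta\kappa)-1.\tag{3.4}$$

Say that $\Phi$ has a *regular maximum* at $p_*$ if $\Phi(p_*)>0$, $\Phi''(p_*)<0$, and the supremum of $\Phi$ outside each neighborhood of $p_*$ is less than $\Phi(p_*)$. A *lower threshold* is a regular maximum of $\Gamma_0/p^\beta$, and an *upper threshold* is a regular maximum of $\Gamma_0$. By Lemma 3.1 they equal $\min\mathcal P_0$ and $\max\mathcal P_0$ respectively.

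**Lemma 3.3.** Suppose $a\le b$.

1. $p\in\mathcal P_0$ if and only if $G\ge0$ and $F\le L$.
2. If $G>0$ and $F=L$, then $p$ is a lower threshold. If $G=0$ and $\Psi=0$, then $p$ is an upper threshold.
3. If $\xi=1$, then $G>0$ everywhere. If in addition $\Psi=0$, then $\mathcal P_0=(0,\infty)$.

*Proof.* Let $\theta=p^\beta$. Using $\rho=bm+\beta\zeta$ and $z(1-\zeta)=\xi/r$, we rewrite the first equation of (3.4) as
$$\frac{d\Gamma_0}{d\theta}=\gamma^\beta M(H)\Big(1-\frac\xi r\Big)\left[1-\frac{bm}{\beta(1-\zeta)}\cdot\frac{r^\beta-1}{r/\xi-1}\right].$$
The factor before the bracket is positive. Its elasticity in $p$ is
$$z\Big[\rho-\beta-(1-\zeta)\frac{1-z+z\zeta\kappa}{1-z+z\zeta}\Big]<z\big[(b-a)m-(1-\zeta)\kappa\big]\le0 .$$

As $p$ rises, $\zeta$ does not increase, so $m/(1-\zeta)=(1-\beta\zeta/a)/(1-\zeta)$ does not decrease. Also $\dot r<0$, and
$$\frac{r^\beta-1}{r-\xi}=\frac{r^\beta-1}{r-1}\cdot\frac{r-1}{r-\xi}$$
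is nonincreasing in $r$. Thus the bracket is nonincreasing in $p$, with negative derivative if $\xi>1$. If $\xi=1$ it is positive, since $bm<1-\zeta$ and $r^\beta-1\le\beta(r-1)$.

It follows that $\Gamma_0$ increases on an initial interval, possibly empty or unbounded, and strictly decreases afterwards. Its second $\theta$-derivative is negative wherever its first is non-negative.

If $G\ge0$ and $F\le L$, the tangent in $\theta$ therefore dominates $\Gamma_0$ and has non-negative slope and intercept. Lemma 3.1 now gives part 1. Parts 2 and 3 follow from the same shape, together with $\Gamma_0(0+)=0$ when $\Psi=0$. ∎

### 3.4 The effect of a small tax

Fix an instrument and a configuration with $\gamma=1$. Along the untaxed sale price $q=s_\beta$, regarded as a function of $p$, put
$$\Lambda=\frac{T(p,q)}q+\frac{bm}{\beta(1-\zeta)}(r^\beta-1)\frac{B(p)}q,\qquad N=z(\rho-\beta)\Lambda+\dot\Lambda .\tag{3.5}$$

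**Lemma 3.4.** If $N>0$ at a lower threshold $p_*$, then $\mathcal P_t$ contains a price $p_t<p_*$ for all small $t$. If $N<-\beta\Lambda$ at an upper threshold $p_*$, then $\mathcal P_t$ contains a price $p_t>p_*$ for all small $t$.

The proof is in Appendix A.1. The two cases differ economically. At an upper threshold the tax brings forward a purchase that would almost surely have occurred later. At a lower threshold it raises the probability of ever buying, from $(p/p_*)^\beta$ to at least $(p/p_t)^\beta$ for any initial price $p<p_t$.

## 4 Main results

Let $\mathcal K$ be the cone of functions $\psi\in C^1(0,\infty)$ with
$$0\le u\psi'(u)\le\psi(u).$$
Equivalently, $\psi$ is nondecreasing and $\psi(u)/u$ is nonincreasing. Extend $\psi$ continuously to $0$, and define the *return tax* with schedule $\psi$ by
$$B=0,\qquad S(p,q)=q\big(1-e^{-\psi(\ln^+(q/p))}\big).$$
The return taxes with schedules $t\psi$ form an instrument with bill $q\psi(\ln(q/p))$. The three theorems below are proved in the appendix.

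**Theorem 4.1 (equal exponents).**

1. If an instrument does not backfire on $\mathcal C_=$, then $T(p,q)=q\,\psi(\ln(q/p))$ for some $\psi\in\mathcal K$.
2. For every $\psi\in\mathcal K$, the return tax with schedule $\psi$ is safe on $\mathcal C_=$.

A constant $\psi$ gives the proportional sale cost of [12]. The flat capital gains tax $S=t(q-p)^+$ is also safe on $\mathcal C_=$, because its schedule $-\ln(1-t+te^{-u})$ is increasing and concave. Among taxes that treat the two trades separately, however, the result of [12] cannot be improved.

**Corollary 4.2.** If an instrument does not backfire on $\mathcal C_=$ and $S$ depends only on $q$, then $B=0$ and $S=cq$ for some $c\ge0$.

*Proof.* Differentiating the bill in $p$ gives $B'(p)=-e^u\psi'(u)$, where $u=\ln(q/p)$. Since $p$ and $u$ vary independently, $B'$ is a non-positive constant. As $B\ge0$, this constant is zero. So $B$ and $\psi=c$ are both constant, and $B\le cq$ for all $q>0$ gives $B=0$. ∎

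We now let the loss exponent exceed the gain exponent. The *log-return tax* at rate $t\in(0,1)$ is the return tax with schedule $\psi(u)=tu$. It leaves the seller $\gamma p(q/p)^{1-t}$ when $q>p$ and takes nothing otherwise.

**Theorem 4.3 (a unique survivor).**

1. If an instrument does not backfire on $\mathcal C_\le$, then $B=0$ and $T(p,q)=c\,q\ln(q/p)$ for some $c\ge0$.
2. The log-return tax is safe on $\mathcal C_\le$ at every rate $t\in(0,1)$.

The reason for uniqueness is that an agent who buys at a higher price aims for a smaller return. If $\psi$ grows more than proportionally, the tax favors such trades and pushes some agent's upper threshold up. If $\psi$ grows less than proportionally, it favors cheap long shots, and pulls down the lower threshold of some agent with $a<b$. Only a linear schedule avoids both effects.

**Theorem 4.4 (impossibility).** Every instrument with a nonzero bill backfires on $\mathcal C$. In particular, the log-return tax backfires for $(a,b,\beta)=(9/20,\,1/4,\,1/2)$, any $k>1$, $\lambda=\gamma=1$ and suitable $\Psi,R>0$.

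**Remark 4.5.** The configurations constructed for Theorems 4.1 and 4.3 have $\beta=a$. Their thresholds are simple roots of $G=0$ or $F=L$, and the inequalities in Lemma 3.4 are strict. Both features persist when $\beta$ is raised slightly. The theorems therefore remain true if one requires $\beta>a$.

## 5 Comparative statics under known exponents

We first locate the exact point at which the guarantee for the proportional sale tax ends.

**Proposition 5.1.** Fix $a\le b$, $\beta\in[a,1]$ and $k>1$, and consider the tax $B=0$, $S=tq$.

1. If $b\le\beta$, then $\mathcal P_t\subseteq\mathcal P_0$ for all $t\in(0,1)$ and all $\lambda,\gamma,\Psi,R$.
2. If $b>\beta$, there are $\Psi,R>0$ such that, with $\lambda=\gamma=1$, every small rate $t$ strictly raises the probability of a purchase from low initial prices.

*Proof.* Part 1 is Lemma A.2(c).

For part 2 take $H$ large, $p=H/2$ and $\Psi+R=H/2$, so that $w=1$. As $H\to\infty$, (3.1) gives $\eta\to0$. Hence $m\to1$, $r\to2$, $\rho\to b$ and $F\to2^{-\beta}(b-\beta)$. The equation $F=L$ reads
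$$(R/H)^b=1-\frac{b-F}{2\beta},$$
and its right side tends to $\frac12\big[1-(b-\beta)(1-2^{-\beta})/\beta\big]\in(0,\frac12)$. For large $H$ it therefore defines $R\in(0,H/2)$, and so $\Psi>0$.

By Lemma 3.3, $p$ is a lower threshold. Here $\Lambda=1$ and $N=z(\rho-\beta)>0$, so Lemma 3.4 applies. ∎

Corollary 4.2 excludes purchase taxes when the exponent is unknown. Knowing the exponent can restore them.

**Proposition 5.2.** Fix $\alpha\in(0,1)$, and let $\mathcal C_\alpha$ be the class of configurations with $a=b=\alpha$. If an instrument with $S=0$ does not backfire on $\mathcal C_\alpha$, then
$$(1-\alpha)B(p)\le pB'(p)\le\alpha B(p)\qquad\text{for all }p>0.\tag{5.1}$$
Conversely, every $C^1$ purchase tax $B\ge0$ satisfying (5.1) is safe on $\mathcal C_\alpha$.

The proof is in Appendix A.5. Condition (5.1) has a nonzero solution exactly when $\alpha\ge1/2$, and $B=c\sqrt p$ is the only schedule that satisfies it for all such $\alpha$. At the estimate $\alpha=0.88$ of [13], any elasticity between $0.12$ and $0.88$ is safe. A fixed fee has elasticity $0$ and a proportional cost has elasticity $1$, so both backfire for every $\alpha$.

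## 6 Concluding remarks

The guarantee of [12] extends to a cone of return taxes, but not, to first order, to any other tax levied separately on each trade. Allowing a larger loss exponent leaves only the log-return tax, and allowing all exponents leaves nothing.

The necessity results concern small rates and do not exclude safe taxes that are necessarily large. Safety compares a taxed market with an untaxed one, so we do not claim that purchase regions are nested between two positive rates. It would be useful to classify the safe two-price schedules when the exponents and the loss aversion are confined to an empirical range.

## References

1. Abdellaoui, M.: Parameter-free elicitation of utility and probability weighting functions. Manag. Sci. 46 (2000)
2. Alvarez, L.H.R., Koskela, E.: Progressive taxation and irreversible investment under uncertainty. CESifo Working Paper 1377 (2005)
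3. Auerbach, A.J.: Retrospective capital gains taxation. Am. Econ. Rev. 81 (1991)
4. Dayanik, S., Karatzas, I.: On the optimal stopping problem for one-dimensional diffusions. Stoch. Process. Appl. 107 (2003)
5. Domar, E.D., Musgrave, R.A.: Proportional income taxation and risk-taking. Q. J. Econ. 58 (1944)
6. Institute for Fiscal Studies (Meade Committee): The Structure and Reform of Direct Taxation. Allen & Unwin (1978)
7. Henderson, V.: Prospect theory, liquidation, and the disposition effect. Manag. Sci. 58 (2012)
8. Hota, A.R., Sundaram, S.: Controlling human utilization of failure-prone systems via taxes. arXiv:1802.09490
9. Kyle, A.S., Ou-Yang, H., Xiong, W.: Prospect theory and liquidation decisions. J. Econ. Theory 129 (2006)
10. Land, S.B.: Defeating deferral: a proposal for retrospective taxation. Tax Law Rev. 52 (1996)
11. Schneider, G., Sureth, C.: Capitalized investments with entry and exit options and paradoxical tax effects. Rev. Manag. Sci. 4 (2010)
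12. Tse, A.S.L., Zheng, H.: Speculative trading, prospect theory and transaction costs. Finance Stoch. 27 (2023); arXiv:1911.10106
13. Tversky, A., Kahneman, D.: Advances in prospect theory: cumulative representation of uncertainty. J. Risk Uncertain. 5 (1992)
14. Zhao, Y., Tse, A.S.L., Zheng, H.: Reinforcement learning for speculative trading under exploratory framework. arXiv:2604.02035

## A Appendix

### A.1 Proof of Lemma 3.4

Let $j=\beta$ for a lower threshold and $j=0$ for an upper one. Put $\Phi=p^{-j}\Gamma_0$ and $\Phi_t(p,q)=p^{-j}J_t(p,q)$, and let $q(p)$ be the untaxed sale price. Choose a compact rectangle $I\times I'\subset\{q>H\}$ around $(p_*,q(p_*))$ such that $q(I)$ lies in the interior of $I'$.

We first show that the taxed maximum lies in this rectangle. For $p\notin I$ we have $p^{-j}\Gamma_t\le\Phi$, which stays a fixed amount below $\Phi(p_*)$. For $p\in I$ write $\tilde H=H+B_t(p)$. Since $S_t\ge0$,
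$$J_t(p,q)\le kR^b-k\tilde H^b+p^\beta\Delta(q,\tilde H)/q^\beta .$$
By Lemma 3.2 the right side is unimodal in $q$, with its mode inside $I'$ for small $t$. For $q\notin I'$ it is thus bounded by its values at the endpoints of $I'$. After division by $p^j$, these converge uniformly on $I$ to values that stay a fixed amount below $\Phi(p_*)$.

Let $(p_t,q_t)$ maximize $\Phi_t$ on $I\times I'$. By the above and Lemma 3.1(3), for small $t$ the price $p_t$ maximizes $p^{-j}\Gamma_t$ globally, with positive value. Hence $p_t\in\mathcal P_t$ by Lemma 3.1(2). Also $(p_t,q_t)\to(p_*,q(p_*))$, the unique maximizer of $\Phi_0$.

In $C^1(I\times I')$ we have $\Phi_t=\Phi_0-tD+o(t)$, where
$$D(p,q)=p^{-j}\Big[\big(1-(p/q)^\beta\big)U'(-H)B(p)+(p/q)^\beta U'(q-H)T(p,q)\Big].$$
The Hessian of $\Phi_0$ at its maximizer is negative definite: its $qq$ entry is negative by Lemma 3.2, and the Schur complement is $\Phi''(p_*)$. Linearizing $\nabla\Phi_t(p_t,q_t)=0$ and eliminating $q_t$ gives
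$$p_t-p_*=\frac t{\Phi''(p_*)}\,\frac{d}{dp}D\big(p,q(p)\big)\Big|_{p_*}+o(t).$$

At $q=q(p)$ we have $U'(q-H)=\beta\Delta/q$ and $U'(-H)=bm\Delta/H$. Therefore $D(p,q(p))=\beta p^{\beta-j}M(H)\Lambda$. By (3.2), its derivative has the sign of $(\beta-j)\Lambda+N$. ∎

### A.2 Proofs of Theorems 4.1(1) and 4.3(1)

For $0<p<q$ write $r=q/p$, $\mathcal E=p\partial_p+q\partial_q$ and
$$\Lambda(p,q)=\frac{T(p,q)}q+\frac ba(r^a-1)\frac{B(p)}q .$$

**Lemma A.1.** Fix $a\le b$, and suppose the instrument does not backfire on the configurations with these exponents. Then for all $0<p<q$,
$$(b-a)\Lambda+\mathcal E\Lambda+w\,p\Lambda_p\le0\qquad\text{whenever }\ \tfrac ba(r^a-1)\le w\le r-1.\tag{A.1}$$
If $a=b$, then also
$$ar^a\Lambda+\mathcal E\Lambda+(r^a-1)\,p\Lambda_p\ge0,\tag{A.2}$$
$$\mathcal E\Lambda\le0\qquad\text{whenever } r^a<2.\tag{A.3}$$

*Proof.* Take $\beta=a$ and $\gamma=1$. Then $m=1-\zeta$ identically, so $\Lambda$ agrees with (3.5), and $\kappa=(b-a)/(1-a)$. Given $p<q$ and numbers $m,z\in(0,1)$, set
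$$H=mq,\qquad \lambda=zmr,\qquad \Psi+R=(1-z)H,\qquad k=(1/m-1)^{a-1}H^{a-b}.$$
These values are admissible when $\lambda\ge1$ and $k>1$. The latter holds for $m$ near $1$, and for all $m>1/2$ when $a=b$. By (3.1), an agent who buys at $p$ sells at $q$. At this point
$$\frac Nz=(b-a)m\Lambda+\mathcal E\Lambda+w\,p\Lambda_p-(1-m)\kappa\,q\Lambda_q,\tag{A.4}$$
$$G=r^{-a}\Big(\frac{a(1+w)}m+b-a\Big)-b,\qquad F=(b-a)r^{-a}.$$
The equation $F=L$ becomes
$$(R/H)^b=z\Big[w-\frac{b-a}a(1-r^{-a})\Big].\tag{A.5}$$
The right side is at most $1-z$. When it is positive, (A.5) defines $R\in(0,(1-z)H)$, and so $\Psi>0$.

*Proof of (A.1).* Take $w$ in the interior of the stated interval, which is nonempty because $b<1$. Then $G>0$, the right side of (A.5) is positive, and $zr>1$. For $m$ near $1$ we obtain a configuration in which $p$ is a lower threshold, by Lemma 3.3. Lemma 3.4 gives $N\le0$. Let $m\uparrow1$ in (A.4), and pass to the endpoints by continuity.

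*Proof of (A.2).* Take $m$ near $1$, $z=r^{-a}/m$ and $\Psi=0$. Then $\lambda=r^{1-a}>1$ and $G=0$, so $p$ is an upper threshold. Hence $a\Lambda+N\ge0$. Divide by $z$ and let $m\uparrow1$.

*Proof of (A.3).* Take $m=r^{-a}>1/2$ and $z$ near $1$, and define $R$ by (A.5). Then $\lambda>1$ and $G=aw>0$, so $p$ is a lower threshold and $N\le0$. Let $z\uparrow1$. ∎

*Proof of Theorem 4.1(1).* Let $a=b\downarrow0$. Then $\Lambda\to T/q$ together with first derivatives. From (A.2) and (A.3) we get $\mathcal E(T/q)=0$. Thus $T=q\psi(u)$ with $u=\ln r$ and $\psi\in C^1(0,\infty)$. The limit of (A.1) with $w=r-1$ gives $\psi'\ge0$.

Put $h=\mathcal E(B/q)=(pB'-B)/q$. For $a=b$ we now have $\mathcal E\Lambda=(r^a-1)h$, so (A.3) gives $h\le0$. Dividing (A.2) by $a$ and letting $a\downarrow0$ yields
$$\psi+uh-u\psi'\ge0.\tag{A.6}$$
Hence $u\psi'\le\psi$. ∎

*Proof of Theorem 4.3(1).* The preceding proof applies because $\mathcal C_=\subset\mathcal C_\le$. In (A.1) fix $b$, take $w=\frac ba(r^a-1)$, and let $a\downarrow0$. Then $\Lambda\to\psi+buB/q$ and $w\to bu$. Dividing by $b$ and letting $b\downarrow0$ gives the reverse of (A.6). Equality in (A.6) reads
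$$B(p)/p-B'(p)=e^u\big(\psi(u)/u-\psi'(u)\big).$$
Both sides must equal a constant $C$. Then $B(p)/p=B(1)-C\ln p$, and $B\ge0$ forces $C=0$. So $\psi(u)=cu$. Finally, $0\le B(p)\le cq\ln(q/p)\to0$ as $q\downarrow p$. ∎

### A.3 Proofs of Theorems 4.1(2) and 4.3(2)

Both are contained in the next lemma.

**Lemma A.2.** The return tax with schedule $\psi\in\mathcal K$ satisfies $\mathcal P\subseteq\mathcal P_0$ in each of the following cases:

- (a) $a=b$;
- (b) $a\le b$ and $\psi(u)=tu$ with $0<t<1$;
- (c) $a\le b\le\beta$ and $\psi$ is constant.

*Proof.* Let $p\in\mathcal P$. By Lemma 3.3(3) we may assume $\lambda p+\Psi>\gamma p$. By Lemma 3.3(1) we must show that $G_\beta\ge0$ and $F_\beta\le L$.

*Step 1: the taxed exit.* For $q\le p$ the seller keeps a constant share of $q$, and $\Delta/s^\beta$ is increasing on $(0,H)$. So the two bounds in Lemma 3.1(3) agree, and
$$\Gamma(p)=kR^b-kH^b+\sup_{u\ge0}e^{-\beta u}\Delta(s(u),H),\qquad s(u)=\gamma pe^{u-\psi(u)}.$$
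The supremum is attained. Indeed, the objective equals $(\gamma p)^\beta e^{-\beta\psi(u)}\Delta/s^\beta$. If $s(u)$ ever reaches $s_\beta$, no larger $u$ is better. Otherwise $s(u)$ is bounded and the objective tends to $0$.

Fix a maximizer $u$ and write $s=s(u)$. Since $\Gamma(p)\ge0$, we have $s\ge\lambda p+\Psi>\gamma p$. Thus $u>\psi(u)\ge0$ and $\psi'(u)<1$. Put
$$n=\frac\beta{1-\psi'(u)}\ge\beta,\qquad \tilde y=\frac{e^{-\beta u}\Delta(s,H)}{kH^b}.$$
We have $s\ne H$, because $\Delta$ has infinite right slope there. The first-order condition is $s\Delta_s=n\Delta$. By Lemma 3.2 there are two possibilities. Either $s=s_n$, or $s<H$ is a strict local minimum of $\Delta/s^n$ and this function increases on $[s,H]$.

The inequality $u\psi'\le\psi$ gives $e^{-\beta u}\le(\gamma p/s)^n$. So $\tilde y\le y_n$ under both possibilities.

The possibility $s<H$ need only be considered in case (a). In case (b) the objective is exactly $(\gamma p)^n\Delta/s^n$ with $n$ constant, so $s=s_n$ and $\tilde y=y_n$. In case (c) we have $n=\beta\le1$, so again $s=s_n$. In case (a), $\Delta$ is homogeneous of degree $a=\rho_n$. Thus $s\Delta_s+H\Delta_H=\rho_n\Delta$ in every case.

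Now hold $u$ fixed and vary the purchase price. The resulting payoff $\phi$ touches $\Gamma$ from below at $p$, with
$$\phi=kR^b+kH^b(\tilde y-1),\qquad \dot\phi=kH^bz\big[\tilde y(nw+\rho_n)-b\big].$$
Lemma 3.1(1) and $\tilde y\le y_n$ give
$$G_n\ge0,\qquad \tilde y\big((n-\beta)w+\rho_n-\beta\big)\le L.\tag{A.7}$$

*Step 2: $G_\beta\ge0$.* Vary $n$ with $p$ fixed. By (3.3), $r_n$ decreases and $m_n$ increases. The envelope theorem and (3.3) give
$$\frac{dy_n}{dn}=-y_n\ln r_n,\qquad \frac{d\rho_n}{dn}=\kappa_n\zeta_n\ge0 .$$
The inequality $G_n\ge0$ says that $w\ge\Theta(n):=(b/y_n-\rho_n)/n$. Using $\rho_n=bm_n+n\zeta_n$, we compute
$$n^2\Theta'(n)=\frac b{y_n}\big(n\ln r_n-1+r_n^{-n}\big)+n\zeta_n(1-\kappa_n)>0 .$$
Hence $w\ge\Theta(\beta)$, which is $G_\beta\ge0$.

*Step 3: $F_\beta\le L$ when $\rho_\beta\le\beta$.* From (A.7), $\rho_n\ge\rho_\beta$ and $\tilde y\le y_n\le y_\beta$, we get
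$$L\ge\tilde y(\rho_\beta-\beta)\ge y_\beta(\rho_\beta-\beta)=F_\beta .$$
This completes cases (a) and (c), where $\rho_\beta\le b\le\beta$.

*Step 4: $F_\beta\le L$ when $\rho_\beta>\beta$.* We are in case (b), with $b>\beta$, and (A.7) says $F_n\le L$. Suppose that $F_\beta>L$. Put
$$d=n-\beta,\qquad W=\frac w{m_n(b-\beta)},\qquad v_n=\frac{\rho_n-\beta}{m_n}=b-a-\frac{\beta-a}{m_n}.$$
Then $0<v_\beta\le v_n\le b-\beta$. Since $r_n\le r_\beta$,
$$F_\beta=r_\beta^{-\beta}v_\beta\le r_n^{-\beta}v_\beta,\qquad F_n=r_n^{-n}\Big(\frac{dw}{m_n}+v_n\Big)\ge r_n^{-n}v_\beta(1+dW).$$
It suffices to prove
$$r_n^d\le1+dW,\tag{A.8}$$
because then $F_n\ge F_\beta>L$, a contradiction.

Suppose first that $m_nr_n^n\le1$. From $r_n^{-\beta}(b-\beta)\ge F_\beta>L>b-\beta-\beta w$ we get $W>(1-r_n^{-\beta})/(\beta m_n)$. Therefore
$$r_n^d-1\le d\,r_n^d\ln r_n\le\frac{d\,r_n^{-\beta}\ln r_n}{m_n}\le\frac{d\,(1-r_n^{-\beta})}{\beta m_n}\le dW .$$

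Suppose instead that $m_nr_n^n>1$, so that $1-m_n<m_n(r_n^n-1)$. Then $G_n\ge0$ and $a\le\beta$ give
$$bm_n(r_n^n-1)\le nw+a(1-m_n)\le nw+\beta m_n(r_n^n-1).$$
Hence $r_n^n\le1+nW$. Bernoulli's inequality with exponent $d/n\in(0,1)$ gives (A.8). ∎

### A.4 Proof of Theorem 4.4

By Theorem 4.3(1) we need only treat instruments with $B=0$ and $T=cq\ln(q/p)$, $c>0$. For these, $\Lambda=c\ln r$, and (3.4) gives
$$N/c=z(\rho-\beta)\ln r+z(1-\zeta\kappa)-1.\tag{A.9}$$
Take $(a,b,\beta)=(9/20,1/4,1/2)$ and $\lambda=\gamma=1$.

Consider first the limit $\Psi=R=0$. Then $H=p$, $z=1$, and $\Gamma_0/p^\beta$ becomes $\Phi^0(p)=M(p)-kp^{-1/4}$. Put $x=\sqrt r$. By (3.1) and (3.3), $x$ increases from $1$ to $\sqrt{10}$, with positive derivative, as $p$ runs over $(0,\infty)$. By (3.2),
$$\zeta=1-x^{-2},\qquad m=\frac{10-x^2}{9x^2},\qquad \rho-\beta=-\frac1{20}-\frac m5 .$$
Therefore
$$\dot\Phi^0=kp^{-1/4}\Big[\frac{\rho-\beta}{xm}+\frac14\Big]=kp^{-1/4}\,\frac{(x-1)(2-x)(x+4)}{4x(10-x^2)} .$$
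Also $\Phi^0\to0$ as $p\to\infty$, since $M$ has elasticity at most $-1/20$. So $\Phi^0$ has a regular maximum at the price where $x=2$. There
$$r=4,\qquad\zeta=\tfrac34,\qquad m=\tfrac16,\qquad\rho-\beta=-\tfrac1{12},\qquad\kappa=-\tfrac4{21},$$
and (A.9) equals
$$\frac17-\frac{\ln4}{12}>0 .$$

It remains to make $\Psi$ and $R$ positive. For $0<R\le\Psi$ let
$$\Phi=\Gamma_0/p^\beta=M(H)-k(H^b-R^b)p^{-\beta}.$$
Since $H^b-R^b\ge(2^b-1)\Psi^b$, there is $p_\Psi>0$, independent of $R$, such that $\Phi<0$ on $(0,p_\Psi)$. Monotonicity of $U$ gives $\Phi\le\Phi^0+kR^bp^{-\beta}$. Choose $R$ so small that $kR^bp_\Psi^{-\beta}\le\Psi$.

Then $\Phi\le\max\{\Phi^0+\Psi,0\}$ everywhere, and $\Phi\to\Phi^0$ in $C^2$ on compact sets as $\Psi\downarrow0$. For small $\Psi$ there is thus a lower threshold close to the maximizer of $\Phi^0$. By continuity $N>0$ there, and Lemma 3.4 completes the proof. ∎

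### A.5 Proof of Proposition 5.2

*Necessity.* With $S=0$ and $a=b=\alpha$, the function in Lemma A.1 is $\Lambda=q^{\alpha-1}p^{-\alpha}B(p)$. Inequality (A.1) with $w=r-1$ and inequality (A.2) become
$$(pB'-B)+(r-1)(pB'-\alpha B)\le0,$$
$$\alpha r^\alpha B+(pB'-B)+(r^\alpha-1)(pB'-\alpha B)\ge0 .$$
Let $r\to\infty$ in the first and $r\downarrow1$ in the second to obtain (5.1).

*Sufficiency.* We may assume $B\not\equiv0$. Then (5.1) implies $B>0$ everywhere and $\beta\ge\alpha\ge1/2$. For $t\in[0,1]$ put $H_t=H+tB$ and $\delta=\beta-\alpha$. By Lemma 3.1(3) and homogeneity, the tax $tB$ gives
$$\Gamma_t=kR^\alpha+kH_t^\alpha(Y-1),\qquad Y=\frac{M(1)}k\Big(\frac{\gamma p}{H_t}\Big)^\beta,$$
where $M(1)\le1+k<2k$. Hence
$$-\partial_t\Gamma_t=kBH_t^{\alpha-1}(\alpha+\delta Y)>0 .$$
Let $\epsilon=\dot H_t/H_t$. By (5.1), $\gamma p/H_t\le\epsilon\le1$. The elasticity of $-\partial_t\Gamma_t$ in $p$ is
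$$\frac{pB'}B-(1-\alpha)\epsilon+\delta\,\frac{\beta(1-\epsilon)Y}{\alpha+\delta Y},$$
which is non-negative by (5.1). Moreover $(1-\epsilon)Y\le2(1-\epsilon)\sqrt\epsilon<1$, so $\beta(1-\epsilon)Y\le\alpha+\delta Y$. The elasticity is therefore at most $\alpha+\delta=\beta$.

Integrating over $t$ shows that $Q=\Gamma_0-\Gamma_1$ satisfies $0\le\dot Q\le\beta Q$. At any $p$ in the purchase region of the tax $B$, Lemma 3.1(1) gives $0\le\dot\Gamma_1\le\beta\Gamma_1$. Adding the two yields $0\le\dot\Gamma_0\le\beta\Gamma_0$. By (3.4) and Lemma 3.3(1), $p\in\mathcal P_0$. ∎
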